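# Leverage Scores of Large Scale Matrices from a Single Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider matrices with $d$ columns whose rows are too numerous to list and can only be explored by local moves. Sampling rows by leverage score requires the Gram matrix, while the efficient way to estimate the Gram matrix is to sample rows by leverage score. We show that this circularity costs only a polynomial factor. Suppose the Metropolis chain for the true leverage distribution has relaxation time $\tau$. We give an adaptive random walk that learns this distribution within a factor of two in $O(d^5\tau\Lambda)$ steps, where $\Lambda$ is logarithmic in the condition number and in the inverse weight of the starting row. None of the chains run along the way is assumed to mix. The result extends to $\ell_p$ Lewis weights. We then drop the assumption on the leverage distribution and show that the same walk competes with every rapidly mixing distribution that the columns can represent. As an application, we sample a language model conditioned on an exponentially rare event, using a linear verifier whose coefficients are unknown.

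## 1 Introduction

This paper studies row sampling for implicitly given matrices. A feature map $\phi:S\to\mathbb R^d$ defines a matrix $\Phi$ with one row per point of $S$. The leverage score of $x$ is $\phi(x)^\top(\Phi^\top\Phi)^{-1}\phi(x)$. Drawing $O(d\ln d+d/\epsilon)$ points in proportion to these scores, and labeling only those points, solves least squares up to a factor $1+\epsilon$ for arbitrary labels [4, 11]. Lewis weights play the corresponding role for other $\ell_p$ norms [7, 18].

In many learning problems $S$ is a set of strings, configurations or grid points, and its size is exponential. One can evaluate $\phi$ and move between neighboring points, but one cannot form $\Phi^\top\Phi$. Markov chain Monte Carlo is the natural tool. If the Gram matrix were known, we could run the Metropolis chain for the leverage distribution, at a cost governed by its relaxation time. Without that matrix we must run a chain built from an estimate. The estimate may be wrong by exponential factors in unknown directions, and its chain may take exponential time to find the rows that would correct it.

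We call the resulting question the **Implicit Row Sampling problem**: *if the leverage distribution would be easy to sample by Metropolis once the Gram matrix is known, is it also easy when the Gram matrix is unknown?* The circularity is a recognized obstacle in optimal least squares approximation [10, 16, 25]. It also appears in large scale Markov decision processes (MDPs), where the algorithms of [1, 21] take a good sampling distribution over the rows of the feature matrix as an input.

### 1.1 Main Results

We answer the question affirmatively. For $1\le p\le2$, our algorithm learns the Lewis distribution within a factor of two in $O(d^5\tau\Lambda)$ rounds. Each round evaluates one row and takes $O(d^2)$ operations. The bound remains polynomial for every fixed $p>2$, and its linear dependence on $\tau$ is optimal up to a logarithm. We know of no earlier polynomial bound under this hypothesis, even for $p=2$.

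The approach comes from the work of Rivera Cardoso, Wang and Xu [21] on MDPs with changing rewards. They run Regularized Follow the Leader (RFTL) over a linear architecture of occupancy measures, and use the slow movement of the leader to show that the state follows it. We let the changing reward penalize the row just visited. Their analysis needs every policy to mix, which fails here. We show instead that a slowly moving leader creates little entropy in the joint law of the state and the leader. Mixing is then needed only for the comparator.

This also gives guarantees when the Lewis distribution mixes slowly. For $p\le2$, the walk collects nearly a $1/d$ fraction of the reward of every rapidly mixing member of the architecture, and this fraction is optimal. It can also sample any known member that is covered by an unknown rapidly mixing one.

### 1.2 Related Work

Algorithms for leverage scores and Lewis weights of explicit matrices read every row [6, 7]. In approximation theory the leverage distribution is known as the optimal, or Christoffel, sampling measure [5]. Hampton and Doostan [15] sample it by a Markov chain, given an orthonormal basis. Without such a basis one can orthonormalize on a preliminary sample [10]. The size of that sample grows with the coherence of the features, which may be exponential.

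The closest works are the multilevel method of [10] and the refinement methods of [16, 25], which alternate between sampling and re-estimating the Gram matrix. Herremans and Adcock [16] need only logarithmically many refinements. These analyses assume independent draws from each intermediate distribution. Our bound includes the cost of sampling and assumes nothing about the intermediate distributions.

If the features have disjoint supports and the initial matrix is diagonal, our update reduces to that of Wang and Landau [27]. Its analyses in [8, 13] assume uniform ergodicity over all weights. Fort et al. [14] point out the lack of efficiency results for adaptive importance sampling along one trajectory, and treat a model with three states. In our problem there is no partition, and the eigenvectors of the unknown matrix must be learned along with its eigenvalues.

Several tools are borrowed. Separating an online learning term from a tracking term goes back to [12]. Online optimization over stationary occupancy measures also appears in [9], and the linear architecture is from [1]. Our matrix update is Shor's space dilation [23], and can be read as an online form of Tyler's estimator [26]. For a *fixed* chain, entropy dissipation has been used in place of mixing in [3, 19]. We apply it to an adaptive chain through a Jacobian identity. The comparison of Dirichlet forms follows Holley and Stroock [17].

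## 2 Problem Formulation: Implicit Row Sampling

Let $S$ be a finite set, and let the vectors $\phi(x)\in\mathbb R^d$ be nonzero and span $\mathbb R^d$. Let $Q$ be a symmetric stochastic matrix on $S$. The learner receives a starting point $x_1$. It can evaluate $\phi(x)$ and draw a proposal from $Q(x,\cdot)$.

Fix $p\ge1$. By Lewis's theorem [18], there is a unique positive definite matrix $M$ with
$$M=\sum_{x\in S}\big(\phi(x)^\top M^{-1}\phi(x)\big)^{p/2-1}\phi(x)\phi(x)^\top. \tag{1}$$
The *Lewis distribution* is $\mu^*(x)=\frac1d(\phi(x)^\top M^{-1}\phi(x))^{p/2}$. For $p=2$ we have $M=\Phi^\top\Phi$, and $\mu^*$ is the leverage distribution. A nonuniform input distribution $\pi$, known up to a constant, is handled by multiplying row $x$ by $\pi(x)^{1/p}$.

The learner must output a matrix $A$ that is nearly proportional to $M^{-1}$. The scale of $A$ matters neither for Metropolis sampling nor for weighted regression. Let $\bar B$ be the multiple of $M^{-1/2}A^{-1}M^{-1/2}$ that has trace $d$. We measure the error by
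$$\mathrm{err}(A)\triangleq\|\bar B^{1/2}-I\|_F^2=2d-2\,\mathrm{tr}\,\bar B^{1/2}.$$

## 3 Preliminaries

We write $\langle A,B\rangle=\mathrm{tr}(AB)$, $\mu(f)=\sum_x\mu(x)f(x)$ and $d_p=d^{\max\{1,p/2\}}$.

For positive weights $w$ on $S$, the lazy Metropolis chain $P_w$ moves from $x$ to $x'\ne x$ with probability $\frac12Q(x,x')\min\{1,w(x')/w(x)\}$. It is reversible with respect to $w$. Its Dirichlet form
$$\mathcal E_w(f)=\frac14\sum_{x,x'}Q(x,x')\min\{w(x),w(x')\}\,(f(x)-f(x'))^2$$
is nondecreasing and homogeneous of degree one in $w$. A distribution $\mu$ has *relaxation time at most $\tau$* if $\mathrm{Var}_\mu(f)\le\tau\,\mathcal E_\mu(f)$ for every $f$. If the largest and smallest values of $\mu'/\mu$ differ by a factor $K$, then $\mu'$ has relaxation time at most $K\tau$. We always take $\tau\ge1$.

**Assumption 1.** The Lewis distribution $\mu^*$ has relaxation time at most $\tau$.

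### 3.1 A Linear Architecture for Occupancy Measures

For $A\succeq0$, define
$$w_A(x)=(\phi(x)^\top A\phi(x))^{p/2},\qquad Z_A=\sum_xw_A(x),\qquad\mu_A=w_A/Z_A.$$
Thus $\mu_A$ is the occupancy measure of $P_{w_A}$, and $\mu^*=\mu_{M^{-1}}$. For $p=2$ the weights are linear in $A$. For $p=1$ the family contains every distribution of the form $\Phi\theta$, as in [1, 21], with no sign restriction on $\Phi$ or $\theta$.

Signs make this family much richer than a mixture model. With $\phi(x)=(1,x)$ on $\{0,1\}^n$, it contains the weights $|1-\langle a,x\rangle|^p$ for all $a\in\{0,1\}^n$. Nonnegative mixtures need at least $1.5^n$ components to reproduce even the zero patterns of these weights [2].

## 4 A Polynomial Time Algorithm for Implicit Row Sampling

> **Algorithm 1** (Lewis-RFTL)
>
> **input:** starting point $x_1$, number of rounds $T$, step size $\eta>0$
>
> **initialization:** $A_0=\frac34I+E$, where $E$ is symmetric and its entries on and above the diagonal are independent and uniform on $[-\frac1{4d},\frac1{4d}]$
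>
> **for** $t=1,\dots,T$:
>
> 1. evaluate $\phi_t=\phi(x_t)$
> 2. update $A_t\leftarrow A_{t-1}-(1-e^{-\eta})\dfrac{A_{t-1}\phi_t\phi_t^\top A_{t-1}}{\phi_t^\top A_{t-1}\phi_t}$
> 3. draw $x_{t+1}$ from $P_{w_{A_t}}(x_t,\cdot)$
>
> **output:** $(x_J,A_J)$, with $J$ uniform on $\{1,\dots,T\}$ and independent of the run

Each round lowers the weight of the current row, and of other rows according to their alignment with it. The update is an RFTL step with a log-determinant regularizer:
$$A_t=\arg\max_{A\succ0}\Big\{-(e^\eta-1)\sum_{i=1}^t\frac{\phi_i^\top A\phi_i}{\phi_i^\top A_{i-1}\phi_i}-\langle A_0^{-1},A\rangle+\ln\det A\Big\}.$$
For $p=2$, the $i$-th reward is a negative multiple of the weight given to $x_i$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\Lambda\ge\max\{\ln(4d\,\mathrm{cond}(M)),\ \ln(1/\mu_I(x_1))\}$. Lewis-RFTL with $\eta=\sqrt{\Lambda/(\tau d_pT)}$ satisfies*
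$$\mathbb E[\mathrm{err}(A_J)]\le250\,p^2d^2\sqrt{\frac{\tau d_p\Lambda}{T}}.$$
*In particular, $T=O(p^8d^4d_p\,\tau\Lambda)$ rounds suffice to have, with probability at least $0.99$,*
$$\tfrac12\mu^*(x)\le\mu_{A_J}(x)\le2\mu^*(x)\quad\text{for all }x\in S.$$

For $p=2$ and integer features of $b$ bits, one can take $\Lambda=O(d(b+\ln(d|S|)))$, because $\det M\ge1$. The number of rows therefore enters only through its logarithm. Appendix A also shows that finite precision suffices.

**Corollary 1.** *Let $p=2$ and $N=\Theta(d\ln(2d)+d/\epsilon)$. Under the hypotheses of Theorem 1, for any labels on $S$, a $(1+\epsilon)$-approximate least squares solution can be found with probability $0.8$ from $N$ labels and $O(\tau d^5\Lambda+\tau N(\Lambda+\ln N))$ row evaluations.*

**The factor $\tau$ is necessary.** Fix $p$ and let $Q$ be uniform, so that every positive distribution has relaxation time at most $2|S|$. Let all rows equal $e_1\in\mathbb R^2$, except for one hidden row, which is $e_2$ or $10e_2$. The hidden row has Lewis probability $1/2$. A correct output must give it odds between $1/3$ and $3$, and no matrix does so in both cases. Every algorithm thus needs $\Omega(|S|)$ evaluations, while $\tau=2|S|$ and $\Lambda=O(\ln|S|)$.

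**An example with an exponential gain.** Let $p=2$ and $S=\{0,1\}^n$, and let $Q$ flip a random bit. Let $\pi$ be the even mixture of the product measures with means $0.1$ and $0.9$. Consider regression under $\pi$ with functions that are affine on each slice $\{|x|=k\}$. The features are $\sqrt{\pi(x)}\,x_i\mathbf 1\{|x|=k\}$ for $0<k<n$, together with $\sqrt{\pi(x)}$ times the indicators of the two extreme slices.

An independent sample from $\pi$, or from the uniform distribution, needs $e^{\Omega(n)}$ points to meet every slice. Until then its Gram matrix is singular. The chain for $\mu_I$ has an exponential bottleneck at the middle slice. Nevertheless $\tau\le2n^2d$ and $\Lambda=O(n)$ (Appendix A), so Theorem 1 gives a polynomial bound. The algorithm is not told about the slices.

### 4.1 Proof Idea for Theorem 1

For a nonzero comparator $C\succeq0$, define its *share* at $(x,A)$ by
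$$c_C(x,A)\triangleq\frac{\phi(x)^\top C\phi(x)}{\langle C,A^{-1}\rangle\;\phi(x)^\top A\phi(x)}. \tag{2}$$
Since $C\preceq\langle C,A^{-1}\rangle A$, the share lies in $[0,1]$. We bound its average from both sides.

The lower bound is a regret inequality that holds on every trajectory. Each round increases $\ln\det A_t^{-1}$ by exactly $\eta$, and increases $\ln\langle C,A_t^{-1}\rangle$ by at most $\eta$ times the share. The average share is therefore at least about $1/d$.

For the upper bound we need to know how the state follows the leader. We measure the entropy of $(x_t,A_t)$ relative to the measure $w_A(x)\,dA$. The random initialization makes it finite. An update raises it by exactly $(d+p/2)\eta$, and a Metropolis step lowers it by at least a Dirichlet form. The average Dirichlet form is thus small, however slowly the current chain mixes.

Finally, the current weights dominate a multiple of $\mu^*$, so Assumption 1 applies to that part of the weights. It shows that the expected share of $C=M^{-1}$ falls below $1/d$ by an amount proportional to $\mathrm{err}(A_t)$, up to the Dirichlet form. The two bounds together force the error to be small. Appendix A gives the details.

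## 5 Architectures with a Slowly Mixing Lewis Distribution

Adding a useless feature can destroy Assumption 1. We now show that the algorithm still benefits from the useful ones. In this section the rows need not span $\mathbb R^d$.

### 5.1 The Benchmark Class

Fix $\tau$ and $\Lambda\ge\max\{\ln(4d),\ln(1/\mu_I(x_1))\}$. We keep the step size of Theorem 1 and write
$$\xi\triangleq d\sqrt{\tau d_p\Lambda/T}.$$

**Definition 1.** A matrix $C\succeq0$ is *admissible* if $w_C>0$ on $S$, the distribution $\mu_C$ has relaxation time at most $\tau$, and $\ln(4\kappa(C))\le\Lambda$, where
$$\kappa(C)\triangleq\max_{x\in S}\frac{\mathrm{tr}(C)\,\|\phi(x)\|^2}{\phi(x)^\top C\phi(x)}.$$

Admissible matrices may be singular, and the algorithm does not know them.

### 5.2 Analysis of the Algorithm

**Theorem 2.** *For every admissible $C$, every $r:S\to[0,1]$ and every $\epsilon\in(0,1]$, Lewis-RFTL satisfies*
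$$\mathbb E\sum_{t=1}^Tr(x_t)\ \ge\ \frac{1-\epsilon}{d_p}\,T\,\mu_C(r)-\frac{5pd}{\epsilon}\sqrt{\frac{\tau\Lambda T}{d_p}}.$$

The algorithm never observes $r$. For $p\le2$, no such algorithm can improve the factor $1/d$. Take $S=\{1,\dots,d\}$, $\phi(i)=e_i$ and uniform $Q$. Some state $i$ receives at most $T/d$ visits in expectation, while $C=e_ie_i^\top+\delta I$ with small $\delta$ puts nearly all its mass there.

There is no analogue for exponential families. On $\{\pm1\}^n$, the product measure proportional to $n^{\langle z,x\rangle}$ has relaxation time at most $2n$ and mass at least $1/2$ at $z$. No walk spends an inverse polynomial fraction of its time at each of the $2^n$ possible points $z$.

A rejection step turns the walk into a sampler. Any target $\pi$ known up to a constant can be placed in the architecture by appending the feature $\pi^{1/p}$.

**Theorem 3.** *Let $1\le p\le2$ and $\alpha,\epsilon\in(0,1]$, and let $C_0\succeq0$ be known. Suppose some admissible $C\succeq C_0$ has $Z_{C_0}\ge\alpha Z_C$. Run Lewis-RFTL and accept $x_J$ with probability $c_{C_0}(x_J,A_J)^{p/2}$. If*
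$$\xi\le\big(\epsilon\alpha^{3/2}/(80d)\big)^4,$$
*then the acceptance probability is at least $\alpha/(4d)$, and the law of the accepted point is within $\epsilon$ of $\mu_{C_0}$ in total variation. The condition holds for some $T=\tau\Lambda\cdot\mathrm{poly}(d/(\alpha\epsilon))$.*

**Proof Idea for Theorems 2 and 3.** Imagine keeping $x_t$ with probability $c_C(x_t,A_t)^{p/2}$. The regret inequality shows that at least about $T/d_p$ points are kept. The entropy bound shows that they are distributed almost as $\mu_C$. This gives Theorem 2. For Theorem 3 we must replace the unknown $C$ by $C_0$, which is safe unless $\langle C_0,A_t^{-1}\rangle/\langle C,A_t^{-1}\rangle$ is small. Rounds with a large acceptance probability raise this ratio, so little mass is accepted while it is small. The proofs are in Appendix B.

### 5.3 Sampling with an Untrained Verifier

Let $\pi$ be an autoregressive model on $\Sigma^n$, and let $R:\Sigma^n\to[0,1]$ be a reward that can be queried. Let $V(x)$ be the expected reward given the prefix $x$, and let $v=V(\emptyset)>0$. We want to sample from $\pi R/v$. Rejection sampling takes $1/v$ trials.

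The backtracking walk of Sinclair and Jerrum [24], applied to language models by Rohatgi et al. [22], takes polynomial time when it is *given* a multiplicative approximation of $V$. We need only that such an approximation exist in a known linear class.

**Corollary 2.** *Let $\psi$ be a known map from prefixes to the unit ball of $\mathbb R^k$. Suppose some unknown $\theta$ with $\|\theta\|\le W$ satisfies*
$$V(x)\le|\langle\theta,\psi(x)\rangle|\le K\,V(x)\quad\text{for all prefixes }x.$$
*Given $K$, $W$ and a lower bound $v_0$ on $v$, one can sample within $\epsilon$ of $\pi R/v$ in total variation in expected time $\mathrm{poly}(k,n,K,|\Sigma|,1/\epsilon)\cdot\ln((2+W)/v_0)$.*

## 6 Conclusion

We studied row sampling for matrices that can only be explored by local moves. A regularized leader that penalizes the current row learns the leverage or Lewis distribution in polynomial time whenever the Metropolis chain for that distribution mixes rapidly. Without this assumption, it still competes with every admissible member of the architecture. The algorithm needs upper bounds on $\tau$ and $\Lambda$ and does not certify them. We have not determined the optimal power of $d$.

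## Appendix A. Analysis of Lewis-RFTL: Proof of Theorem 1

We work with a general admissible $C$ and write $c=c_C$. Under the hypotheses of Theorem 1, $M^{-1}$ is admissible because $\kappa(M^{-1})\le d\,\mathrm{cond}(M)$. Theorems 1 and 2 are trivial when $\xi>1$, so we assume $\xi\le1$. The choice of $\eta$ gives
$$\frac{d\Lambda}{\eta T}=\tau d_p\,d\,\eta=\xi,\qquad\frac{\tau d_pd^2\Lambda}{T}=\xi^2. \tag{3}$$

Let $\beta=1-e^{-\eta}$ and $B_t=A_t^{-1}$. We have $\frac12I\preceq A_0\preceq I$. The update reads $A_t=A_{t-1}^{1/2}(I-\beta\omega\omega^\top)A_{t-1}^{1/2}$, where $\omega$ is the unit vector along $A_{t-1}^{1/2}\phi_t$. Hence $e^{-\eta}A_{t-1}\preceq A_t\preceq A_{t-1}$, and
$$\det A_t=e^{-\eta}\det A_{t-1},\qquad\phi_t^\top A_t\phi_t=e^{-\eta}\phi_t^\top A_{t-1}\phi_t,\qquad B_t=B_{t-1}+\beta\frac{\phi_t\phi_t^\top}{\phi_t^\top A_t\phi_t}. \tag{4}$$

We begin with the regret inequality.

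**Lemma 1.** *On every trajectory, $\frac1T\sum_{t=1}^Tc(x_t,A_t)\ge(1-\xi)/d$.*

*Proof.* Scale $C$ so that $\mathrm{tr}\,C=1$. Then $1\le\langle C,B_0\rangle\le2$. Write $c_t=c(x_t,A_t)$ and $\kappa=\kappa(C)\ge1$. By (4) and the convexity of the exponential,
$$\langle C,B_{t-1}\rangle=(1-\beta c_t)\langle C,B_t\rangle,\qquad1-\beta c_t\ge e^{-\eta c_t}. \tag{5}$$
Thus $\langle C,B_T\rangle\le2\exp(\eta\sum_tc_t)$.

The matrix $B_T-B_0$ is a nonnegative combination of the $\phi_t\phi_t^\top$, so $\langle C,B_T-B_0\rangle\ge\mathrm{tr}(B_T-B_0)/\kappa$. Also $\langle C,B_0\rangle\ge1\ge\mathrm{tr}(B_0)/(2d)$. By the arithmetic-geometric mean inequality and (4),
$$\langle C,B_T\rangle\ge\frac{\mathrm{tr}\,B_T}{2d\kappa}\ge\frac{(\det B_T)^{1/d}}{2\kappa}\ge\frac{e^{\eta T/d}}{2\kappa}.$$
Therefore $\sum_tc_t\ge T/d-\ln(4\kappa)/\eta$, and (3) finishes the proof. ∎

The next two lemmas describe the two halves of a round. Let $dA$ be Lebesgue measure on the entries on and above the diagonal. Let $F_x$ be the map $A_{t-1}\mapsto A_t$ when $x_t=x$.

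**Lemma 2.** *On the positive definite cone, $F_x$ is smooth and injective, with constant Jacobian determinant $e^{-\eta d}$.*

*Proof.* If $\phi(x)$ is parallel to $e_1$, then
$$F_x\begin{pmatrix}a&b^\top\\ b&G\end{pmatrix}=\begin{pmatrix}e^{-\eta}a&e^{-\eta}b^\top\\ e^{-\eta}b&G-\beta bb^\top/a\end{pmatrix}.$$
This map is injective. Its derivative is block triangular, with $e^{-\eta}I$ on the $d$ coordinates $(a,b)$ and the identity on $G$. In general, choose an orthogonal $O$ with $O\phi(x)$ parallel to $e_1$. Then $F_x$ is conjugate to the map above by the linear isomorphism $A\mapsto OAO^\top$, which leaves the determinant unchanged. ∎

The following is a form of an inequality of Miclo [20].

**Lemma 3.** *For $w>0$, $P=P_w$ and $f\ge0$,*
$$\sum_xw(x)f(x)\ln f(x)-\sum_xw(x)\,Pf(x)\ln Pf(x)\ge\mathcal E_w(\sqrt f).$$

*Proof.* A random variable $X\ge0$ with mean one satisfies
$$\mathbb E[X\ln X]\ge2\,\mathbb E[X-\sqrt X]=2(1-\mathbb E\sqrt X)\ge\mathrm{Var}(\sqrt X).$$
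By homogeneity, $P(f\ln f)(x)-Pf(x)\ln Pf(x)\ge\mathrm{Var}_{P(x,\cdot)}(\sqrt f)$. Write this variance as a sum over pairs and keep the pairs that contain $x$. Since $P(x,x)\ge\frac12$, it is at least
$$\tfrac12\sum_{x'}P(x,x')\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2.$$
Now sum against $w$, which is invariant under $P$. ∎

From here on, let $A=A_J$, and let $\nu$ be the conditional law of $x_J$ given $(J,A_J)$. Define
$$D\triangleq\mathcal E_{w_A}\big(\sqrt{\nu/w_A}\big).$$

**Lemma 4.** *We have $\tau d_p\,\mathbb E[D]\le4p\xi$.*

*Proof.* Let $\rho_t$ and $\rho_t'$ be the densities of $(x_t,A_t)$ and $(x_{t+1},A_t)$ with respect to counting measure times $dA$. By Lemma 2 and induction, they exist and are bounded. They vanish unless $\frac12e^{-\eta T}I\preceq A\preceq I$. The functional
$$\mathcal H(\rho)=\sum_x\int\rho(x,A)\ln\frac{\rho(x,A)}{w_A(x)}\,dA$$
is therefore finite on each of them.

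Lemma 2 gives $\rho_t(x,F_x(A))=e^{\eta d}\rho'_{t-1}(x,A)$, and (4) gives $w_{F_x(A)}(x)=e^{-\eta p/2}w_A(x)$. Consequently
$$\mathcal H(\rho_t)=\mathcal H(\rho'_{t-1})+(d+p/2)\eta.$$
For fixed $A$, put $f=\rho_t(\cdot,A)/w_A$. By reversibility, $\rho'_t(\cdot,A)/w_A=P_{w_A}f$. Applying Lemma 3 and integrating over $A$, we get
$$\mathcal H(\rho'_t)\le\mathcal H(\rho_t)-\mathbb E[D\mid J=t].$$

It remains to bound the endpoints. The density of $A_0$ is $(2d)^{d(d+1)/2}$ on its support, and $A_0\succeq\frac12I$. Hence
$$\mathcal H(\rho'_0)\le d^2\ln(2d)+\tfrac p2\ln2-\ln w_I(x_1).$$
The set $\{0\preceq A\preceq I\}$ has volume at most one, because every entry of $A-\frac12I$ lies in $[-\frac12,\frac12]$. On this set $w_A\le w_I$, so Jensen's inequality gives $\mathcal H(\rho'_T)\ge-\ln Z_I$. Summing over the rounds,
$$T\,\mathbb E[D]\le\Big(d+\frac p2\Big)\eta T+d^2\ln(2d)+\frac p2+\ln\frac1{\mu_I(x_1)}\le\frac32pd\eta T+\frac52pd^2\Lambda.$$
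By (3), $\tau d_p\mathbb E[D]\le\frac32p\xi+\frac52p\xi^2\le4p\xi$. ∎

The relaxation time of the comparator enters through the next lemma only.

**Lemma 5.** *Let $g(x)=\nu(x)\,c(x,A)^{p/2}/\mu_C(x)$. Then $\mathrm{Var}_{\mu_C}(\sqrt g)\le\tau D$.*

*Proof.* Let $\gamma=Z_C/\langle C,A^{-1}\rangle^{p/2}$. By (2), $c^{p/2}=\gamma\mu_C/w_A$. Hence $g=\gamma\nu/w_A$, and $c\le1$ gives $\gamma\mu_C\le w_A$. It follows that
$$\mathrm{Var}_{\mu_C}(\sqrt g)\le\tau\,\mathcal E_{\mu_C}(\sqrt g)=\tau\,\mathcal E_{\gamma\mu_C}\big(\sqrt{\nu/w_A}\big)\le\tau D.\qquad∎$$

We now show that an inaccurate matrix gives the Lewis comparator too small a share.

**Lemma 6.** *Let $C=M^{-1}$, $Y=d\,\nu(c(\cdot,A))$ and $h=\mathrm{err}(A)/(2d)\in[0,1]$. Then*
$$Y\le1-\frac h{p+2}+10\,\tau d_pD.$$

*Proof.* Let $u(x)$ be the unit vector along $M^{-1/2}\phi(x)$. Equation (1) says that $\mu^*(uu^\top)=I/d$. Put $y(x)=d\,c(x,A)\in(0,d]$. Then $y=1/(u^\top\bar B^{-1}u)$. Jensen's inequality in an eigenbasis of $\bar B$ gives
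$$\sqrt y\le u^\top\bar B^{1/2}u,\qquad y\le u^\top\bar Bu.$$
In particular, $\mu^*(y)\le1$.

Let $\tilde g=d^{p/2}g=\nu y^{p/2}/\mu^*$. Write $\sqrt{\tilde g}=a+\zeta$, where $a=\mu^*(\sqrt{\tilde g})$, and let $\sigma^2=\mu^*(\zeta^2)$. Put $k=d_p/d^{p/2}\ge1$ and $\Gamma=\tau d_pD$. Lemma 5 gives $k\sigma^2\le\Gamma$.

Since $p\ge1$,
$$y^{-p/2}(y-1)\le y^{-1/2}(y-1)\le2(\sqrt y-1).$$
The left side is also at most $k$, because $y\le d$. It is therefore at most
$$z\triangleq\min\{2u^\top(\bar B^{1/2}-I)u,\ k\}.$$
From $\mu^*(uu^\top)=I/d$ we obtain
$$\mu^*(z)\le-2h,\qquad\mu^*(z^2)\le4\mu^*\big(u^\top(\bar B^{1/2}-I)^2u\big)=8h.$$
By the Cauchy–Schwarz inequality,
$$\begin{aligned}Y-1=\mu^*\big(\tilde g\,y^{-p/2}(y-1)\big)&\le\mu^*\big((a+\zeta)^2z\big)\\&\le-2ha^2+2a\sigma\sqrt{8h}+k\sigma^2\\&\le-ha^2+9\Gamma.\end{aligned} \tag{6}$$

Next we bound $a^2$ from below. If $p\le2$, then $y^{1-p/2}\le k$, and $\mu^*(y^{1-p/2})\le1$ by concavity. Hence
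$$Y=\mu^*(\tilde g\,y^{1-p/2})\le2a^2+2\Gamma.$$
If $p>2$, then by convexity
$$a^2=\nu(y^{p/2})-\sigma^2\ge1+\tfrac p2(Y-1)-\Gamma.$$
In both cases $a^2\ge\frac12+\ell(Y-1)-\Gamma$ for some $\ell\in(0,p/2]$. Substituting in (6) gives $(1+\ell h)(Y-1)\le-h/2+10\Gamma$. The claim follows because $1\le1+\ell h\le1+p/2$. ∎

The theorem now follows by combining the lemmas.

*Proof of Theorem 1.* Lemma 1 gives $\mathbb E[Y]\ge1-\xi$. By Lemmas 4 and 6,
$$\mathbb E[h]\le(p+2)(\xi+40p\xi)\le123p^2\xi.$$
Multiplying by $2d$ proves the first claim.

For $T$ as stated, Markov's inequality gives $\mathrm{err}(A_J)\le1/(9p^2)$ with probability at least $0.99$. On this event, all eigenvalues of $\bar B^{1/2}$ are within $1/(3p)$ of one. The ratio $\mu_A/\mu^*$ is proportional to $(u^\top\bar B^{-1}u)^{p/2}$, so its largest and smallest values differ by a factor of at most $\big(\frac{3p+1}{3p-1}\big)^p\le2$. Its mean under $\mu^*$ is one, so it lies in $[\frac12,2]$. ∎

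*Proof of Corollary 1.* We use the standard guarantee for leverage score sampling (see [4, 11]). Suppose $q\ge\mu^*/2$, and $N\ge c_0(d\ln(2d)+d/\epsilon)$ rows are drawn independently from $q$, where $c_0$ is an absolute constant. Then least squares on these rows with weights $1/q$ is $(1+\epsilon)$-approximate with probability at least $0.9$.

Freeze $A=A_J$ and take $q=\mu_A$. The weights $1/w_A$ give the same solution as $1/q$. On the good event of Theorem 1, $\mu_A$ has relaxation time at most $2\tau$, and
$$\mu_A(x_1)\ge\frac{\mu_I(x_1)}{2\,\mathrm{cond}(M)}\ge e^{-2\Lambda}.$$
After $m$ steps from $x_1$, the lazy chain is thus within $e^{\Lambda-m/(2\tau)}$ of $\mu_A$ in total variation. Use $N$ independent runs with $m=O(\tau(\Lambda+\ln N))$. ∎

**Finite precision.** In terms of $B=A^{-1}$, the update is $B\mapsto B+(e^\eta-1)\phi\phi^\top/(\phi^\top B^{-1}\phi)$. This map is homogeneous and preserves the semidefinite order. Suppose the initialization and each update are computed within a factor $e^{\pm\delta}$ in that order. Along a common path, the computed and exact matrices then differ by at most $e^{\pm(t+1)\delta}$ at round $t$. The two runs can be coupled to visit the same states with probability $1-O(pT^2\delta)$.

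**The example of Section 4.** Here $d=n(n-1)+2$. By symmetry, $\mu^*$ is uniform on each slice, and each slice has mass at least $1/d$. Draw $x\sim\mu^*$ and delete its ones in random order. A given edge between slices $k$ and $k-1$ is used with probability at most $1/(k\binom nk)$. Both endpoints have mass at least $1/(dk\binom nk)$, since $\binom n{k-1}\le k\binom nk$. Cauchy–Schwarz along the path gives
$$\mathrm{Var}_{\mu^*}(f)\le\mu^*\big((f-f(0))^2\big)\le2n^2d\,\mathcal E_{\mu^*}(f).$$
The matrix $M$ is block diagonal. The eigenvalues of block $k$ are within a factor $n$ of $\pi\{|x|=k\}\ge10^{-n}$, so $\Lambda=O(n)$.

## Appendix B. Proofs of Theorems 2 and 3

Keep $\nu$, $A$ and $g$ as in Lemma 5, and write $\mu=\mu_C$. In this appendix, $a=\mu(\sqrt g)$, $\zeta=\sqrt g-a$ and $\sigma^2=\mu(\zeta^2)$. Lemmas 4 and 5 give $\mathbb E[\sigma^2]\le4p\xi/d_p$.

**Lemma 7.** *For $r:S\to[0,1]$ and $\epsilon\in(0,1]$,*
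$$\mu(gr)\ge(1-\epsilon)\,\mu(g)\,\mu(r)-\sigma^2/\epsilon, \tag{7}$$
$$d_p\,\mathbb E[\mu(gr)]\ge(1-\epsilon)\,\mu(r)-5p\xi/\epsilon. \tag{8}$$

*Proof.* We have $(a+\zeta)^2\ge(1-\epsilon)a^2-(1/\epsilon-1)\zeta^2$. Multiply by $r$, integrate against $\mu$, and use $a^2=\mu(g)-\sigma^2$. This proves (7).

Next, $\mathbb E[\mu(g)]=\mathbb E[c(x_J,A_J)^{p/2}]$. By Lemma 1 this is at least $(1-p\xi)/d_p$. Here we use $c^{p/2}\ge c$ when $p\le2$, and Jensen's and Bernoulli's inequalities when $p>2$. Taking expectations in (7) gives (8). ∎

*Proof of Theorem 2.* Since $c\le1$, we have $\nu\ge g\mu$. Hence $\frac1T\sum_t\mathbb E[r(x_t)]=\mathbb E[\nu(r)]\ge\mathbb E[\mu(gr)]$. Apply (8) and the definition of $\xi$. ∎

*Proof of Theorem 3.* Scaling $C_0$ down changes neither the algorithm nor the target, so assume $Z_{C_0}=\alpha Z_C$. Write $c^0=c_{C_0}$, $\mu_0=\mu_{C_0}$ and $q=(c^0)^{p/2}$. Define
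$$r=\frac{w_{C_0}}{w_C}\in[0,1],\qquad s(A)=\left(\frac{\langle C_0,A^{-1}\rangle}{\langle C,A^{-1}\rangle}\right)^{p/2}\in(0,1].$$
Then $r\mu=\alpha\mu_0$. Given $(J,A_J)$, the accepted point has the subprobability law
$$\nu q=\frac{g\,r\,\mu}{s(A)}. \tag{9}$$
Since $p\le2$, we have $d_p=d$ and $\mathbb E[\sigma^2]\le8\xi$. The hypothesis implies $\xi\le\alpha/80$. Applying (8) with parameter $1/2$, the acceptance probability is at least $(\alpha/2-20\xi)/d\ge\alpha/(4d)$.

Let $s_0=\sqrt\alpha\,\xi^{1/4}$, and let $\mathcal B$ be the event $s(A_J)\le s_0$.

*Outside $\mathcal B$.* Since $a^2\le\mu(g)\le1$, Cauchy–Schwarz gives $\mu(|g-a^2|)\le2\sigma$. By (9), $\nu q$ is within $2\sigma/s_0$ of a nonnegative multiple of $\mu_0$ in $\ell_1$ norm. The expected error is at most $2\sqrt{8\xi}/s_0\le6\xi^{1/4}/\sqrt\alpha$.

*On $\mathcal B$.* We bound the accepted mass $m=\mathbb E[q(x_J,A_J)\mathbf 1_{\mathcal B}]$. Let $l_t=\frac2p\ln s(A_t)\le0$ and $\bar l=\frac2p\ln s_0$. Applying (5) to both $C_0$ and $C$ gives
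$$l_t-l_{t-1}\ge\beta c^0(x_t,A_t)-\eta c(x_t,A_t).$$
Moreover,
$$\min\{l_t,\bar l\}-\min\{l_{t-1},\bar l\}\ge\mathbf 1\{l_t\le\bar l\}\,(l_t-l_{t-1}).$$
The left sides of the last inequality sum to at most $-l_0$.

To bound $-l_0$, note that some $x$ has $r(x)\ge\alpha$. Hence $\alpha^2\le\alpha^{2/p}\le\kappa(C)\,\mathrm{tr}\,C_0/\mathrm{tr}\,C$. Together with $I\preceq B_0\preceq2I$, this gives $-l_0\le\ln(2\kappa(C)/\alpha^2)\le2\Lambda/\alpha$. By (3), $\eta\le1$, so $\beta\ge\eta/2$. Dividing by $\beta T$ and taking expectations,
$$\mathbb E[c^0\mathbf 1_{\mathcal B}]\le2\,\mathbb E[c\,\mathbf 1_{\mathcal B}]+4\xi/\alpha.$$
Using $c\le c^{p/2}$, then (7) with parameter $1/2$, and then (9),
$$\mathbb E[c\,\mathbf 1_{\mathcal B}]\le\mathbb E[\mu(g)\mathbf 1_{\mathcal B}]\le\frac2\alpha\,\mathbb E\big[(\mu(gr)+2\sigma^2)\mathbf 1_{\mathcal B}\big]\le\frac2\alpha(s_0m+16\xi).$$
Since $q^2\le c^0$, we conclude that $m^2\le(4s_0m+68\xi)/\alpha$. Therefore
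$$m\le\frac{4s_0}\alpha+\sqrt{\frac{68\xi}\alpha}\le\frac{13\,\xi^{1/4}}{\sqrt\alpha}.$$

Adding the two cases, the unnormalized law of the accepted point is within $20\xi^{1/4}/\sqrt\alpha$ of a multiple of $\mu_0$ in $\ell_1$ norm. After normalization, its total variation distance from $\mu_0$ is at most this error divided by the acceptance probability. That is at most $80d\,\xi^{1/4}/\alpha^{3/2}\le\epsilon$. ∎

*Proof of Corollary 2.* Let $S$ be the tree of prefixes with positive probability $\pi(x)$, and start at the root. Let $Q$ propose each neighbor with probability $1/(|\Sigma|+1)$ and otherwise stay in place. Set $R=0$ on internal nodes, so that $R\le V$ everywhere. Take $p=1$ and
$$\phi(x)=\pi(x)\,\big(\psi(x),\,1,\,R(x)\big),\qquad C=\theta\theta^\top\oplus v^2\oplus1,\qquad C_0=0\oplus0\oplus1.$$
Then $\mu_{C_0}=\pi R/v$ and $Z_{C_0}=v$.

Let $\bar w=\pi\cdot(V+v)$. We have $\bar w/2\le w_C\le2K\bar w$. The weight $\bar w$ of an internal node is the sum of the weights of its children, so each level has total weight $2v$. We may thus take $\alpha=1/(4K(n+1))$.

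For a nonroot node $x$ with parent $x^-$, the subtree rooted at $x$ has weight at most $n\bar w(x)$. Cauchy–Schwarz along paths to the root gives
$$\sum_x\bar w(x)(f(x)-f(\emptyset))^2\le n^2\sum_{x\ne\emptyset}\bar w(x)(f(x)-f(x^-))^2=2(|\Sigma|+1)n^2\,\mathcal E_{\bar w}(f).$$
By comparison, $\mu_C$ has relaxation time at most $8K(|\Sigma|+1)n^2$.

Finally, $\kappa(C)\le3(W^2+2)/v_0^2$ and $\mu_I(\emptyset)\ge1/(2(n+1))$. Hence $C$ is admissible with $\Lambda=O(\ln(kn(2+W)/v_0))$. Apply Theorem 3 and repeat independently until a point is accepted. ∎
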